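# Learning to Extrapolate to Every Depth with Randomly Looped Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A looped attention block trained on graph connectivity at a fixed depth $K$ is accurate only in a finite window of test depths (Yang et al., 2026). We ask *how wide this window can be made by randomizing the number of training loops*, with the same architecture, loss and data. Suppose training runs $K$ loops and then adds each further loop with probability $p$. We prove a sharp transition at $p=1/3$. Below it, the window is finite for every $K$. At and above it, once $K$ loops roughly fit the training graphs, the population optimum is the exact algorithm, which solves every graph at every depth beyond its hardness. Half an extra loop on average thus removes overthinking. Gradient flow reaches this solution in finite time. For Erdős–Rényi data and large $K$, it remains optimal without any symmetry constraint: locally among all real weights, and globally among bounded nonnegative weights. We also prove lower bounds. No bounded depth distribution beats fixed-depth training, uniform and Poisson depths reduce its exponential gain to a linear one, and truncated backpropagation cannot converge to the exact algorithm. On paths, we find the least mean depth that gives an infinite window, up to an additive constant.

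## 1 Introduction

A looped transformer can be run for more iterations at test time than it saw in training (Dehghani et al., 2019; Geiping et al., 2025). The extra iterations often help at first and then hurt, which is known as overthinking (Bansal et al., 2022).

Yang et al. (2026) explained this for a linear attention block on graph connectivity. The block can represent exact matrix powering. At a fixed training depth, however, the squared loss rewards a slight shrinkage of the output, because shrinkage reduces the error left after the last loop. Further loops amplify it until distinct components merge. Deeper training postpones this failure exponentially, but never removes it.

In practice the number of training loops is often random. This leads to our question: *which depth distributions widen the extrapolation window, and can one of small mean make it infinite?*

The answer depends on how the tail of the distribution compares with $3^{-k}$. Table 1 summarizes it in terms of the *horizon* $T_*$, the depth around which false connections appear. We prove the following results.

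- **We construct a training rule with an infinite window.** A geometric tail with $p\ge1/3$ makes the exact algorithm the population optimum, and gradient flow reaches it in finite time (Theorem 1). With a fair coin, a constant relative error at depth $K$ suffices.
- **We remove the symmetry restriction on the weights.** The exact algorithm is a local minimizer over all real matrices and the global minimizer over bounded nonnegative ones (Theorem 2).
- **We show that the construction is tight.** Lighter tails and truncated backpropagation both leave a finite window (Theorem 3). On paths, lowering the mean depth by a constant takes the best horizon from infinity to within a constant of that mean (Theorem 4).
- **We determine the finite-sample rate.** With $n$ examples and a fair coin, the horizon is about $1.37\log_2 n$, while the deepest example has about $\log_2 n$ loops (Theorem 5).

| Training depth | Mean depth | Horizon $T_*$ |
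|---|---|---|
| Fixed $K$ (Yang et al., 2026) | $K$ | $K+\Gamma_K+O(1)$ |
| Uniform on $\{1,\dots,K\}$ | $(K+1)/2$ | $2K+O(1)$ |
| $1+\mathrm{Poisson}(\lambda)$ | $\lambda+1$ | $(3e+o(1))\lambda$ |
| Geometric tail, $p<1/9$ | $K+\frac p{1-p}$ | $K+\Gamma_K+O(1)$ |
| Geometric tail, $1/9<p<1/3$ | $K+\frac p{1-p}$ | $K+\frac{\Gamma_K}{\log_3(1/p)-1}+O(1)$ |
| Geometric tail, $p\ge1/3$ | $K+\frac p{1-p}$ | $\infty$ |

**Table 1: Horizon at the population optimum.** The graph distribution is fixed, $K$ or $\lambda$ is large, and $\Gamma_K=\Theta(3^K)$ is the fixed-depth gain.

We know of no earlier result that says which depth distributions make a trained looped transformer correct at all large depths.

## 2 Related Work

**Training dynamics on graph connectivity.** The closest work is Yang et al. (2026). We use their model, their reduction to one parameter and their analysis of the readout. Their guarantees concern one training depth and permutation-symmetric weights. Ye et al. (2026) study an untied model with nonnegative weights and a cross-entropy loss. There, suitable training data suppress a heuristic channel and favor matrix powering. We leave the data alone and change only the depth. In general, a solution that is stable among symmetric weights can be unstable among all weights (Nordenfors et al., 2023), which motivates Theorem 2.

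**Random training depth.** Bansal et al. (2022) and Anil et al. (2022) randomize the number of iterations, and PonderNet uses a geometric prior on halting (Banino et al., 2021). Geiping et al. (2025) draw depths from a log-normal Poisson law and differentiate through the last eight loops. Recent experiments show that the schedule strongly affects extrapolation (Kohli et al., 2026; Kuo et al., 2026; Kolokolov, 2026). Xiao and Li (2026) analyze fixed-depth overthinking in regression and test uniform depths empirically. Truncated backpropagation is biased in general (Tallec and Ollivier, 2017), but is accurate for contractive anchored iterations (Pethick, 2026). The block studied here is expanding.

**Losses of unstable systems.** Unstable dynamics produce exploding gradients (Mikhaeil et al., 2022). Wang et al. (2023) relate the Hölder exponent of a discounted objective to the ratio of the discount rate and the Lyapunov exponent, and treat the resulting roughness as an obstacle. The same ratio appears here, but the roughness is useful: it acts as an exact penalty in the sense of Han and Mangasarian (1979). Our proof of Theorem 2 borrows the Lyapunov–Perron summation from stable manifold theory.

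## 3 Problem Setting

**Task and model.** We follow Yang et al. (2026). A graph $G$ on $[N]$ with Laplacian $L_G$ is encoded as
$$H_0=P_G=I-\frac{L_G}{2\max\{1,d_{\max}(G)\}}.$$
The target $\Pi_G$ is the orthogonal projector onto the vectors that are constant on each of the $c_G$ components. With weights $\theta=(W,V)$, one loop is
$$H_{t+1}=\mathcal N(H_tWH_t^\top H_tV),\qquad \mathcal N(Z)=\operatorname{diag}(Z\mathbf 1)^{-1}Z. \tag{1}$$

Fix $\tau\in(0,1)$. At depth $T$, the readout declares $i,j$ connected when $(H_T)_{ij}/\sqrt{(H_T)_{ii}(H_T)_{jj}}>\tau$. It *solves* $G$ if all pairs are correct. If $s_{\max}$ is the largest component size and $\rho$ the largest eigenvalue of $P_G$ below one, then
$$\mathsf{Hard}(G)=\log_3\frac{\log[s_{\max}(1+\tau)/(1-\tau)]}{-\log\rho},$$
with value $-\infty$ when $P_G=\Pi_G$. Norms of states and weights are Frobenius norms.

**Training distribution.** The graph law $\mathcal D$ is invariant under relabeling. Put
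$$R_k=P_G^{3^k}-\Pi_G,\qquad \kappa=\mathbb E(c_G-1),\qquad d_k=\mathbb E\|R_k\|^2/\kappa .$$
We assume $\kappa>0$ and $d_1>0$, since otherwise there is no trade-off to study. The relative errors $d_k$ are then positive and decrease doubly exponentially.

**Random training depth.** Let $\mathcal L_k=\frac12\mathbb E\|H_k-\Pi_G\|^2$. A depth law $w=(w_k)_{k\ge1}$ gives the loss
$$\mathcal L_w=\sum_k w_k\mathcal L_k,$$
which we set to $+\infty$ if a row sum in (1) vanishes. Gradient flow means $\dot\theta=-\sum_kw_k\nabla\mathcal L_k$. The law $\mathrm{Geom}(K,p)$ has $w_k=(1-p)p^{k-K}$ for $k\ge K$.

**Symmetric weights.** Let $E=\mathbf 1\mathbf 1^\top/N$ and $F=I-E$. We call $W=a_1F+b_1E$ and $V=a_2F+b_2E$ *symmetric* when all four coefficients are positive. Write
$$u=\log\frac{b_1b_2}{a_1a_2},\qquad e_k=\frac{3^k-1}2,\qquad q_k=\exp(-ue_k).$$
Yang et al. (2026, Appendix A) prove that, at such weights, both components of $\nabla\mathcal L_k$ lie in $\operatorname{span}\{E,F\}$ and
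$$H_k=E+q_k(P_G^{3^k}-E),\qquad \mathcal L_k=\frac\kappa2\left[(1-q_k)^2+d_kq_k^2\right]. \tag{2}$$
Thus $u=0$ is exact matrix powering, whereas $\mathcal L_k$ is minimized at $u_k=\log(1+d_k)/e_k>0$.

Each $\mathcal L_k$ decreases before $u_k$ and increases after it. Hence $\mathcal L_w$ has a minimizer, and all its minimizers lie in $[0,u_1]$. Outside Theorem 2 and Section 5.4, we minimize over symmetric weights.

**The horizon.** Define $T_*=\log_3(1/u)$, with $T_*=\infty$ at $u=0$. The next lemma is the readout analysis of Yang et al. (2026), stated for general $u$.

**Lemma 1 (Test-depth window).** *Let $u\ge0$. If $ue_T<\log\frac1{1-\tau}$, depth $T$ solves every graph with $\mathsf{Hard}(G)<T$. If $ue_T>\log(1+\frac{\tau N}{1-\tau})$, it solves no disconnected graph.*

So the window closes between $T_*-O(1)$ and $T_*+\log_3\log N+O(1)$. Fixed-depth training with $d_K\le1$ gives $T_*=K+\Gamma_K+O(1)$, where $\Gamma_K=\log_3(1/d_K)$.

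## 4 Training Dynamics

**A cusp at the exact algorithm.** Shrinkage $u$ lowers the loss at typical depths by an amount of order $u$. It also ruins the output beyond depth $\log_3(1/u)$. A geometric law reaches that depth with probability of order $u^\alpha$, where
$$\alpha=\log_3(1/p).$$
For $\alpha>1$, the benefit wins at small $u$. For $\alpha<1$, the cost wins. The first theorem makes this comparison at every $u>0$.

**Theorem 1 (Random depth learns the exact algorithm).** *Let $1/3\le p<1$. Let $w$ be supported on $k\ge K$, with $w_K>0$ and $w_{k+1}\ge pw_k$. Suppose that*
$$d_K\le\frac{3p-1}{10}\qquad\text{or}\qquad\sum_{k\ge K}d_k\le\frac1{10}. \tag{3}$$
*Then $u=0$ is the unique minimizer of $\mathcal L_w$. From any symmetric initialization $\theta_0$ with $u_0>0$, gradient flow reaches it by time*
$$\frac{2\|\theta_0\|^2\,(\exp(u_0e_K)-1)}{\kappa\,w_K\,e_K^2}.$$
*The resulting block solves every graph $G$ on $[N]$ at every depth $T>\mathsf{Hard}(G)$.*

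The proof is in Appendix A.2. For a fair coin, the mean depth is $K+1$ and it suffices that $d_K\le1/20$. This condition allows arbitrarily hard training graphs, provided they contribute a small constant to $d_K$. Appendix A.3 verifies the following examples.

**Example 1 (Training at the hardness of the data).** Let $\tau\ge1/2$, and suppose all training graphs are disconnected with hardness at most $K$. Then $\mathrm{Geom}(K,1/2)$ gives $T_*=\infty$.

**Example 2 (From sparse ER graphs to all graphs).** Train on the Erdős–Rényi (ER) law $G(N,c/N)$, with $0<c<1$ fixed and $N$ large. A mean depth of $\log_3\log N+O_c(1)$ gives $T_*=\infty$.

**Example 3 (Corrupted labels).** Replace the target by $E$ with probability $\varepsilon$. Fixed-depth training then has $T_*\le K+\log_3(1/\varepsilon)$ for every $K$, so its exponential gain disappears. A fair coin still gives $T_*=\infty$ whenever $(d_K+\varepsilon)/(1-\varepsilon)\le1/20$.

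**Beyond symmetric weights.** Theorem 1 compares the exact algorithm with one effective parameter. We next compare it with all $2N^2$ parameters. Let $\mathcal W_B$ be the set of pairs $(W,V)$ with all entries in $[0,B]$ and all diagonal entries at least one.

**Theorem 2 (Optimality among full weight matrices).** *Let $N\ge5$. Suppose that $\mathcal D$ gives positive probability to three graphs, each padded with isolated vertices: the empty graph, one edge, and the disjoint union of an edge and a three-vertex path. Fix $1/3\le p<1$ and $B\ge1$, and let $w=\mathrm{Geom}(K,p)$. For all sufficiently large $K$:*

*(a) $(I,I)$ is a local minimizer of $\mathcal L_w$ over all real $(W,V)$.*

*(b) The minimizers of $\mathcal L_w$ on $\mathcal W_B$ are exactly the pairs of multiples of $I$.*

Every ER law with edge probability in $(0,1)$ meets the support condition.

*Proof idea.* The only first-order way to lower the loss is to increase $u$. On the empty graph, the trace of the resulting error triples at each loop. Summing this recursion gives
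$$|\text{first-order change in }u|\;\lesssim\;\|\text{change in weights}\|^2+\sum_t3^{-t}\,\mathbb E\|H_t-P_G^{3^t}\|^2 .$$
Squared errors with weights $3^{-t}$ therefore control an absolute value, and a tail with $p\ge1/3$ supplies those weights. The three listed graphs control the remaining directions (Appendix B).

## 5 Limits of Extrapolation

We first show that the tail condition is sharp and compute the horizon of common lighter-tailed laws. We then ask how many loops and how many examples are needed, and finally extend the threshold to other blocks.

### 5.1 Light tails and truncated gradients

**Theorem 3 (When the window stays finite).**

*(a) If $3^kw_k\to0$, then $\mathcal L_w'(u)<0$ for all small $u>0$. Every minimizer has a finite horizon, and gradient flow moves away from $u=0$. If instead $3^kw_k\to\infty$, then $u=0$ is a strict local minimizer.*

*(b) If $w$ is supported on $\{1,\dots,K\}$, no stationary point has a larger horizon than fixed-depth training at $K$.*

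*(c) Suppose gradients are propagated through only the last $b$ loops. For every depth law, the mean update increases $u$ whenever $u\ge0$ is small enough.*

By (b), the fixed-depth window of Yang et al. (2026) is optimal under a bound on the *maximum* depth. By Theorem 1, it can be made infinite under a bound on the *mean* depth.

A log-normal Poisson law has $w_k\ge\exp(-O(\log^2k))$, so it falls on the favorable side of (a). Part (c) shows that, in this model, truncated backpropagation forfeits the exact solution.

**Proposition 1 (Horizons below the threshold).** *Every minimizer satisfies the following.*

*(a) For $\mathrm{Geom}(K,p)$ with $0<p<1/3$, $p\ne1/9$ and $d_K\le1$,*
$$T_*=K+\frac{\Gamma_K}{\min\{\alpha-1,1\}}+O_p(1).$$

*(b) For fixed $\mathcal D$ and the uniform law on $\{1,\dots,K\}$, $T_*=2K+O(1)$.*

*(c) For fixed $\mathcal D$ and the law $1+\mathrm{Poisson}(\lambda)$, $T_*/\lambda\to3e$ as $\lambda\to\infty$.*

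Randomization can therefore do much harm. Shallow examples reward shrinkage, and a light tail has too few deep examples to oppose them. The proofs are in Appendices C.1 and C.2.

### 5.2 How many loops on average?

On the path family of Yang et al. (2026), the fair coin is optimal up to an additive constant among all depth laws.

**Theorem 4 (Least mean depth).** *Train on uniform relabelings of at least two disjoint $s$-vertex paths that cover $[N]$, where $s\ge3$. There is an absolute constant $C$ such that:*

*(a) A depth law of mean $\lceil2\log_3s\rceil+1$ gives $T_*=\infty$.*

*(b) For every depth law of mean $\bar k<2\log_3s-C$, every minimizer has $T_*\le\bar k+C$.*

The best achievable gain thus jumps from bounded to infinite within a constant number of loops (Appendix C.3).

### 5.3 From the population to finite samples

A finite training set has bounded depth, so its horizon is finite. Above the threshold, the horizon keeps growing with the data while the expected cost per example stays fixed.

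**Theorem 5 (Finite-sample horizon).** *Fix $\mathcal D$, $K$ and $p\in(1/3,1)$ satisfying (3). Draw $n$ independent pairs of a graph and a depth from $\mathcal D\times\mathrm{Geom}(K,p)$, and minimize the empirical loss over symmetric weights. Then*
$$T_*=\left(\frac2\alpha-1\right)\log_3n+O_P(1),$$
*where $O_P(1)$ is bounded in probability.*

The deepest example has $\alpha^{-1}\log_3n+O_P(1)$ loops. Since $\alpha<1$, the horizon exceeds every training depth by an unbounded margin (Appendix C.4).

### 5.4 Other looped blocks

The number three enters as the rate at which one loop amplifies a weight error. The same threshold holds locally for other smooth blocks, with their own rate.

Let $h_{t+1}=\Phi(h_t,v)$ be a finite-dimensional recursion with parameter $v$ and fixed $h_0$. The state may stack several training instances. Suppose that $h_t(0)$ converges to the target $y$, and that $\Phi$ is $C^2$ near the closure of this orbit. Write $\mathcal T_t=D_h\Phi(h_t(0),0)$ and $J_k=D_vh_k(0)$. For $M>\sup_k\|h_k(0)-y\|^2$, define the capped loss
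$$\mathcal L(v)=\tfrac12\sum_kw_k\min\{\|h_k(v)-y\|^2,M\},\qquad w=\mathrm{Geom}(K,p).$$

**Proposition 2 (The threshold is the inverse expansion rate).** *Suppose there are $\mu>1$ and $c,C>0$ such that $\|\mathcal T_{k-1}\cdots\mathcal T_t\|\le C\mu^{k-t}$ for all $t\le k$, and $\|J_kv\|\ge c\mu^k\|v\|$ for all $v$ and all large $k$.*

*(a) If $p>1/\mu$, then $v=0$ is a strict local minimizer.*

*(b) If $p<1/\mu$, it is not a local minimizer unless $\sum_kw_kJ_k^\top(h_k(0)-y)=0$.*

**Example 4 (A residual block).** For $H\mapsto\mathcal N(H+HH^\top HV)$ with $V=e^vF+E$, the rate is $\mu=2$ and the threshold is $p=1/2$.

Both statements are proved in Appendix C.5.

## 6 Conclusion & Limitations

The finite extrapolation window in this model is a consequence of the depth distribution. A tail heavier than $3^{-k}$ makes the squared loss select the exact algorithm, and a lighter tail cannot. Among geometric tails, the price is half a loop per example.

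The infinite window is a population statement, and Theorem 5 shows that it is approached slowly. With clean labels and a fixed total budget, raising a fixed depth can widen the optimal window faster than sampling a tail. Deep examples also give very large gradients, and the uncapped population loss is infinite for $u<0$. We do not analyze stochastic gradient descent and report no experiments. Theorem 2 gives no explicit bound on $K$, and says nothing about distant signed weights or convergence from asymmetric initialization.

## A Training Dynamics: Proofs

Write $\omega_k=w_ke_k$. By (2), $\mathcal L_w$ is continuous on $[0,\infty)$, and for $u>0$,
$$\frac{\mathcal L_w'(u)}\kappa=\sum_k\omega_kq_k\left[1-(1+d_k)q_k\right]. \tag{4}$$
The series converges locally uniformly. We often use $3e_k\le e_{k+1}\le4e_k$ for $k\ge1$.

### A.1 Proof of Lemma 1

Put $m=3^T$ and $z=1/q_T-1$. Then $H_T$ is a positive multiple of $P_G^m+zE$. The diagonal entries of $P_G^m$ lie in $[1/N,1]$, so every cross-component score lies between $z/(N+z)$ and $z/(1+z)$. Comparing these bounds with $\tau$ gives the two conditions on $ue_T$.

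Inside a component of size $s$, the entries of $P_G^m$ are within $\rho^m$ of $1/s$. When $T>\mathsf{Hard}(G)$, each score there is at least $(1-s\rho^m)/(1+s\rho^m)>\tau$. ∎

### A.2 Proof of Theorem 1

**1. Bound the derivative.** Either condition in (3) gives $d_k\le1/5$ for $k\ge K$. Also $\omega_{k+1}\ge3p\,\omega_k\ge\omega_k$. Fix $u>0$, and let $i\ge K$ be the first index with $q_i\le2/3$. Each term of (4) with $k\ge i$ is at least
$$\omega_kq_k\left(1-\tfrac65q_k\right)\ge\omega_kq_k/5 .$$
If $i=K$, the sum is therefore at least $\omega_Kq_K/5$.

If $i>K$, then $q_i\ge q_{i-1}^4>16/81$. The concave function $q(1-\frac65q)$ is at least $2/15$ on $[16/81,2/3]$, so term $i$ is at least $2\omega_i/15$. By (3), the earlier terms sum to at least
$$-\sum_{K\le k<i}\omega_kd_k\ge-\omega_i\sum_{K\le k<i}(3p)^{k-i}d_k\ge-\frac{\omega_i}{10}.$$
The whole sum is then at least $\omega_i/30$. In both cases,
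$$\mathcal L_w'(u)\ge\kappa\,\omega_Kq_K/30>0. \tag{5}$$
Hence $u=0$ is the unique minimizer.

**2. Integrate the flow.** The flow stays in the symmetric subspace, on which
$$x=(\sqrt{N-1}\,a_1,\;b_1,\;\sqrt{N-1}\,a_2,\;b_2)$$
are isometric coordinates. Since $u$ is scale invariant, $\|x\|=\|\theta_0\|$ is conserved.

While $u>0$, the coefficients $a_1,a_2$ increase and $b_1,b_2$ decrease, with $b_1b_2\ge a_1a_2$. All four therefore stay bounded away from zero. By Cauchy–Schwarz,
$$\dot u=-\mathcal L_w'(u)\sum_jx_j^{-2}\le-\frac{16\,\mathcal L_w'(u)}{\|\theta_0\|^2}.$$
With (5), this shows that $\exp(ue_K)$ decreases at rate at least $\kappa w_Ke_K^2/(2\|\theta_0\|^2)$, which gives the time bound. Lemma 1 at $u=0$ gives the last claim. ∎

### A.3 Examples 1–3

**Example 1.** Let $s=s_{\max}$. If $s\le2$, then $R_K=0$. Otherwise the hardness bound gives $\rho^{3^K}\le1/(3s)$. The number of non-unit eigenvalues is $N-c_G\le2(c_G-1)(s-1)$. Hence
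$$d_K\le\max_{s\ge3}\frac{2(s-1)}{9s^2}=\frac4{81}<\frac1{20}.$$

**Example 2.** A component with at most $S$ vertices has Laplacian gap at least $4/S^2$, and $\kappa\ge N/3$ (Yang et al., 2026, Appendix C). Let $C(1)$ be the component of vertex 1. Charging each non-unit eigenvalue to a vertex of its component gives
$$\frac{d_K}3\le\Pr(|C(1)|>S)+\Pr(d_{\max}>\log N)+\exp\left(-\frac{4\cdot3^K}{S^2\log N}\right).$$
The middle term is $o(1)$ by a union bound, and $\mathbb E|C(1)|\le1/(1-c)$. Take $S=200/(1-c)$ and the least $K$ with $3^K\ge2S^2\log N$. Then $d_K<1/20$ for large $N$.

**Example 3.** The loss at depth $k$ becomes
$$\frac\kappa2\left[(1-\varepsilon)(1-q_k)^2+(d_k+\varepsilon)q_k^2\right].$$
Up to a constant factor, this is (2) with $\tilde d_k=(d_k+\varepsilon)/(1-\varepsilon)$. Its minimizer is $\log(1+\tilde d_k)/e_k\ge\varepsilon/e_k$. Under the first condition in (3), Appendix A.2 uses only $d_k\le d_K$, so it applies to $\tilde d_k$. ∎

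## B Full Weight Matrices: Proof of Theorem 2

Constants $C$ in this appendix may depend on $\mathcal D$, $p$ and $B$, but not on any depth. They may change from line to line. Let $\rho<1$ be the largest non-unit eigenvalue over the support of $\mathcal D$.

For $|\nu|\le1/2$, the weights $\theta_\nu=((I+\nu E)^{-1},\,I+\nu E)$ have $u=0$. Consider weights $\theta=\theta_\nu+v$ with finite loss, and put
$$X_t=H_t-P_G^{3^t},\qquad S=\sum_kw_k\,\mathbb E\|X_k\|^2,\qquad\Sigma=\|v\|^2+\sum_{t\ge0}3^{-t}\,\mathbb E\|X_t\|^2 .$$
Both sums are finite, because $w_k\ge(1-p)3^{-k}$ for $k\ge K$. Note that $X_0=0$ and $X_t\mathbf 1=0$. Expanding the square gives
$$\mathcal L_w(\theta)-\mathcal L_w(I,I)=\frac S2+\sum_kw_k\,\mathbb E\langle R_k,X_k\rangle. \tag{6}$$
We bound the last sum by a small multiple of $\Sigma$, and then bound $\Sigma$ by $S$.

### B.1 Squared errors control the linear term

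**Lemma 2.** *For all $k\ge1$, $\;|\mathbb E\langle R_k,X_k\rangle|\le C^k\rho^{3^k}\Sigma$.*

*Proof.* **1. Linearize.** Let $\mathcal T_t$ and $\mathcal F_t$ be the derivatives of (1) in the state and the weights at $(P_G^{3^t},\theta_\nu)$. Define $r_t$ by
$$X_{t+1}=\mathcal T_tX_t+\mathcal F_tv+r_t .$$
The base points lie in a compact set on which all unnormalized row sums equal one, so these derivatives are bounded. We claim that
$$\|r_t\|\le C\left(\|X_t\|^2+\|X_{t+1}\|^2+\|v\|^2\right). \tag{7}$$
If $\|X_t\|+\|v\|$ is below a small constant, this is Taylor's theorem. Otherwise it follows from $\|r_t\|\le\|X_{t+1}\|+C\|X_t\|+C\|v\|$ and $z\le1+z^2$.

Let $J_kv$ be the derivative of $H_k$ at $\theta_\nu$ in direction $v$. Unrolling the recursion and using (7) gives
$$\mathbb E\|X_k-J_kv\|\le C^k\Sigma. \tag{8}$$

**2. Identify the linear term.** Let $\bar v$ be the average of $v$ over all relabelings, and let $\sigma$ be the derivative of $u$ in direction $\bar v$. The functional $v\mapsto\mathbb E\langle R_k,J_kv\rangle$ is the derivative of $\mathcal L_k$, so it is invariant under relabeling. By (2),
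$$\mathbb E\langle R_k,J_kv\rangle=-\sigma\,\kappa\,e_kd_k. \tag{9}$$

**3. Bound $\sigma$ on the empty graph.** Here $P_G=I$ and
$$\mathcal T_tX=Z-\operatorname{diag}(Z\mathbf 1),\qquad Z=X+(I+\nu E)^{-1}(X+X^\top)(I+\nu E).$$
If $X\mathbf 1=0$, then $\mathbf 1^\top Z\mathbf 1=0$, so $\operatorname{tr}\mathcal T_tX=3\operatorname{tr}X$. Relabeling and (2) give $\operatorname{tr}\mathcal F_tv=-(N-1)\sigma$. Therefore
$$\operatorname{tr}X_{t+1}=3\operatorname{tr}X_t-(N-1)\sigma+\operatorname{tr}r_t .$$
Divide by $3^{t+1}$ and sum over $t\ge0$. Since $\Sigma<\infty$, we have $3^{-t}\operatorname{tr}X_t\to0$, and so
$$\frac{(N-1)\sigma}2=\sum_{t\ge0}3^{-t-1}\operatorname{tr}r_t .$$
The empty graph has positive probability, so (7) yields $|\sigma|\le C\Sigma$. Combine this with (8), (9) and $\|R_k\|\le\sqrt N\rho^{3^k}$. ∎

### B.2 The outputs determine the weights

Rescaling $W$ or $V$ by a positive number does not change the model. Let $\eta$ be the largest value of $\|X_K\|$ or $\|X_{K+1}\|$ over the support of $\mathcal D$.

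**Lemma 3.** *Suppose $\theta\in\mathcal W_B$, or $\theta$ lies in a sufficiently small neighborhood of $(I,I)$ that may depend on $K$. After rescaling, one can write $\theta=\theta_\nu+v$ with*
$$\|v\|\le C^K\eta\qquad\text{and}\qquad\|X_t\|\le C^K\|v\|\quad(t\le K).$$

*Proof for $\mathcal W_B$.* Rescale so that $W_{11}=V_{11}=1$, and take $\nu=0$. All entries now lie in $[0,B]$, and the diagonal entries are at least $1/B$.

Every state is row stochastic, so $(HH^\top)_{ii}\ge1/N$. This gives $HWH^\top HV\ge H/(NB^2)$ entrywise, and the row sums lie in $[1/C,C]$. Hence $H_{t+1}\ge H_t/C$, and (1) is $C$-Lipschitz in the state and the weights. In particular, changing the weights by $\epsilon$ changes $H_t$ by at most $C^t\epsilon$. This proves the second bound.

**1. Off-diagonal entries.** On the empty graph, $H_K\ge C^{-K}(W+V)$. So all off-diagonal weights are at most $C^K\eta$. After replacing $\eta$ by $C^K\eta$, we may assume that $W$ and $V$ are diagonal. Components then evolve separately.

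**2. The diagonal of $V$.** On the graph with the single edge $\{i,j\}$, both rows of that block of $H_K$ are proportional to $(V_{ii}^K,V_{jj}^K)$. Thus
$$\frac{|V_{ii}-V_{jj}|}{V_{ii}+V_{jj}}\le\frac{|V_{ii}^K-V_{jj}^K|}{V_{ii}^K+V_{jj}^K}\le2\eta .$$
At the cost of another factor $C^K$, we may assume $V=I$.

**3. The diagonal of $W$.** Take the third graph, with isolated edge $\{i,j\}$. Order the two vertices so that $a=(W_{ii}-W_{jj})/(W_{ii}+W_{jj})\ge0$. Write the two rows of the block as $\frac12(1+z,1-z)$ with $z=y\pm x$. The maximum degree is two, so initially $x=1/2$ and $y=0$.

Direct multiplication shows that one loop maps
$$z\mapsto y+\frac{x^2(a+z)}{1+ay+(a+y)z},$$
with a positive denominator. Put $r=1+2ay+y^2$. Averaging over the two rows gives
$$y'=y+\frac{x^2(a+y)(r-x^2)}{r^2-x^2(a+y)^2}.$$
The increment is nonnegative whenever $y\ge0$. Hence $\eta\ge y_K\ge y_1\ge3a/16$. This holds for every pair $i,j$, which proves the first bound.

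*Proof near $(I,I)$.* Let $\mathcal V$ be the space of $v=(A,U)$ with $A_{11}=U_{11}=U_{12}=0$. It is complementary to the span of $(I,0)$, $(0,I)$ and $(-E,E)$. By the inverse function theorem, all nearby weights are rescalings of $\theta_\nu+v$, with $\nu$ and $v\in\mathcal V$ small.

Let $Y_t$ be the derivative of $H_t$ at $(I,I)$ in direction $v$. The matrix $X_t$ is smooth in $(\nu,v)$ and vanishes when $v=0$. So $X_t=Y_t+o(\|v\|)$ as $(\nu,v)\to0$, for $t\le K+1$. It therefore suffices to prove both bounds for $Y_t$, with $\eta$ defined from $Y_K$ and $Y_{K+1}$.

With $Q=P_G^{3^t}$, we have $Y_0=0$, $Y_t\mathbf 1=0$ and
$$\begin{aligned}Y_{t+1}&=Z-\operatorname{diag}(Z\mathbf 1)Q^3,\\ Z&=Y_tQ^2+QY_t^\top Q+Q^2Y_t+QAQ^2+Q^3U.\end{aligned} \tag{10}$$
This gives $\|Y_t\|\le C^t\|v\|$. Below, $f=\mathbf e_i-\mathbf e_j$.

**1. Reduce to two vectors.** On the empty graph, (10) at $t=K$ shows that the off-diagonal entries of $A+U$ are $O(\eta)$.

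On the single edge $\{i,j\}$, we have $Q=\Pi_G$ and $Qf=0$. Hence $\Pi_GUf=Y_{K+1}f-\Pi_GY_Kf=O(\eta)$. In coordinates,
$$U_{li}-U_{lj}=O(\eta)\quad(l\ne i,j),\qquad(U_{ii}-U_{ij})-(U_{jj}-U_{ji})=O(\eta).$$
Since $v\in\mathcal V$, there are vectors $a,b$ with first coordinate zero such that
$$U=b\mathbf 1^\top+O(\eta),\qquad A=\operatorname{diag}(a)-b\mathbf 1^\top+O(\eta).$$
We may drop the error terms after replacing $\eta$ by $C^K\eta$.

**2. Bound $b$.** Take the third graph, with isolated edge $\{i,j\}$, and put $g=\mathbf 1-\mathbf e_i-\mathbf e_j$. Then $Qg=g$ and $Qf=xf$, where $x=2^{-3^t}$. By (10), the scalars $\xi_t=f^\top Y_tg$ and $\zeta_t=g^\top Y_tf$ satisfy
$$\begin{aligned}\xi_{t+1}&=(1+x^2)\xi_t+x\zeta_t-x(1-x^2)(N-2)f^\top b,\\ \zeta_{t+1}&=(1+x^2)\zeta_t+x\xi_t .\end{aligned}$$
All contributions have the same sign, so $|\xi_K|\ge|\xi_1|=\frac38(N-2)|f^\top b|$. Thus $b=O(\eta)$. At the cost of another factor $C^K$, we may take $b=0$.

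**3. Bound $a$.** On the same graph, $y_t=\mathbf 1^\top Y_tf$ now satisfies
$$y_{t+1}=(1+x^2-x^4)y_t+(x^2-x^4)f^\top a .$$
So $|y_K|\ge\frac3{16}|f^\top a|$, and $a=O(\eta)$. ∎

### B.3 Completing the proof

The support of $\mathcal D$ is finite, so $\eta^2\le CS$. Lemma 3 bounds $\|v\|^2$ and the terms of $\Sigma$ with $t<K$ by $C^KS$. The remaining terms sum to at most $S/(1-p)$. Hence $\Sigma\le C^KS$.

By Lemma 2, for large $K$ the last sum in (6) has absolute value at most $C^K\rho^{3^K}S\le S/4$. Therefore
$$\mathcal L_w(\theta)-\mathcal L_w(I,I)\ge S/4\ge C^{-K}\|v\|^2 .$$
This proves (a). On $\mathcal W_B$ we took $\nu=0$, so a minimizer must be a rescaling of $(I,I)$. This proves (b). ∎

## C Limits of Extrapolation: Proofs

Split (4) as $\Lambda_+-\Lambda_-$, where
$$\Lambda_+(u)=\sum_k\omega_kq_k(1-q_k),\qquad\Lambda_-(u)=\sum_k\omega_kd_kq_k^2 .$$
As $u\downarrow0$, $\Lambda_-$ increases to $D=\sum_k\omega_kd_k\in(0,\infty)$.

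### C.1 Proof of Theorem 3

**(a)** For every $u>0$,
$$\sum_kq_k(1-q_k)\le\sum_k\min\{ue_k,\,1/(ue_k)\}\le3,$$
and each fixed term tends to zero with $u$. If $\omega_k\to0$, it follows that $\Lambda_+\to0$. Hence $\mathcal L_w'(u)\to-\kappa D<0$.

For small $u$, the first index $i$ with $q_i\le2/3$ has $q_i>16/81$, and $i\to\infty$ as $u\downarrow0$. If $\omega_k\to\infty$, this term alone makes $\Lambda_+\to\infty$. Negative $u$ increases every $\mathcal L_k$, so $u=0$ is a strict local minimizer.

**(b)** For $k\le K$ we have $u_k\ge u_K$. Every $\mathcal L_k$ in the mixture therefore has a negative derivative on $u<u_K$.

**(c)** The mean truncated gradient is invariant under relabeling, so it stays in the symmetric subspace. Let $j=\min\{k,b\}$. Applying $j$ loops to the frozen state $H_{k-j}$ gives the coefficient $\exp(-ue_j)\,q_{k-j}^{3^j}$, and only the first factor is differentiated. Thus (4) is replaced by
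$$\sum_kw_k\,e_{\min\{k,b\}}\,q_k\left[1-(1+d_k)q_k\right].$$
This is continuous on $[0,\infty)$ by dominated convergence, and it is negative at $u=0$. ∎

### C.2 Proof of Proposition 1

By Theorem 3(a), every minimizer has $u>0$ and satisfies $\Lambda_+=\Lambda_-$.

**1. Geometric depth.** Put $x=ue_K$. We have $x\le\log(1+d_K)\le1$, since otherwise every term of (4) with $k\ge K$ is positive. Also $e_{K+j}\asymp3^je_K$ and $\omega_{K+j}\asymp(3p)^j\omega_K$. Since $3p<1$, this gives $\Lambda_-\asymp_p\omega_Kd_K$.

Let $\beta=\min\{\alpha-1,1\}$. In $\Lambda_+/\omega_K$, the terms with $3^jx\le1$ sum to order
$$x\sum_{3^jx\le1}(9p)^j\asymp_px^\beta .$$
The other terms sum to $O_p(x^{\alpha-1})=O_p(x^\beta)$. Hence $x^\beta\asymp_pd_K$, which is (a).

**2. Two general inequalities.** Since $u\le u_1$, we have $q_1\ge1/(1+d_1)$. So
$$\Lambda_+=\Lambda_-\ge c\,w_1, \tag{11}$$
where $c>0$ depends only on $\mathcal D$. Next, $\mathcal L_w(u)\le\mathcal L_w(0)$ gives
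$$\sum_kw_k(1-q_k)^2\le\sum_kw_kd_k(1-q_k^2)\le\min\Big\{2uD,\;\sum_kw_kd_k\Big\}. \tag{12}$$
For $k\ge T_*$ we have $ue_k\ge1/3$. The left side of (12) is therefore at least $\frac1{13}\Pr_w(k\ge T_*)$.

**3. Uniform depth.** Here $\Lambda_+\le u9^K/K$, so (11) gives $T_*\le2K+O(1)$.

Both $D$ and $\sum_kw_kd_k$ are $O(1/K)$. The second bound in (12) shows that only $O(1)$ depths lie in $[T_*,K]$, so $ue_K=O(1)$. The first bound, applied to the term $k=K$, then gives $u^29^K=O(u)$. Hence $T_*\ge2K-O(1)$.

**4. Poisson depth.** Let $\vartheta=1/\log3<1$. Using $1-q_k\le(ue_k)^\vartheta$ and $3^\vartheta=e$,
$$\Lambda_+\le e^{-T_*}\,\mathbb E_w(3e)^k=3e\,\exp\big(-T_*+(3e-1)\lambda\big).$$
Since $w_1=e^{-\lambda}$, (11) gives $T_*\le3e\lambda+O(1)$.

For every $\epsilon>0$ we have $e_kd_k=O_\epsilon(\epsilon^k)$, so $\sum_kw_kd_k\le D\le e^{-\lambda+o(\lambda)}$. The second bound in (12) then forces $t=T_*/\lambda\ge1$ for large $\lambda$. By Stirling's formula,
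$$\Pr{}_w(k\ge T_*)\ge\exp\big(\lambda[t\log(e/t)-1]-o(\lambda)\big).$$
The first bound in (12) now gives $t\log(3e/t)\le o(1)$. Thus $t\ge3e-o(1)$. ∎

### C.3 Proof of Theorem 4

With $\ell\ge2$ paths, the path spectrum gives
$$d_k=\frac\ell{\ell-1}\sum_{j=1}^{s-1}\cos^{4\cdot3^k}\left(\frac{\pi j}{2s}\right).$$

**(a)** If $3^K\ge s^2$, the bound $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$ gives $d_K\le2\sum_{j\ge1}e^{-\pi^2j^2/2}<1/20$. Apply Theorem 1 with a fair coin.

**(b)** Let $h=\min\{T_*,2\log_3s\}$, and consider an integer $1\le k\le h$. Then $q_k^2\ge1/e$. Since $\cos x\ge e^{-x^2}$ on $[0,1]$, each term of $d_k$ with $j\le s3^{-k/2}$ is at least $e^{-\pi^2}$. Therefore
$$d_kq_k^2\ge c\,s\,3^{-k/2}\ge c\,3^{(h-k)/2}\ge c'(h-k)$$
for absolute constants $c,c'>0$.

The loss tends to $\kappa/2$ as $u\to\infty$, so a minimizer satisfies $\sum_kw_kd_kq_k^2\le1$. It follows that
$$h-\bar k\le\mathbb E_w(h-k)^+\le C,\qquad C=1/c'.$$
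If $\bar k<2\log_3s-C$, then $h<2\log_3s$. Hence $T_*=h\le\bar k+C$. ∎

### C.4 Proof of Theorem 5

The second identity in (2) holds graph by graph, because $R_k$ and $\Pi_G-E$ are orthogonal. For the sample $(G_i,k_i)$, the empirical loss is therefore
$$\frac\kappa2\sum_k\left[\hat w_k(1-q_k)^2+\hat b_kq_k^2\right],$$
where
$$\hat w_k=\frac1{n\kappa}\sum_{i:k_i=k}(c_{G_i}-1),\qquad\hat b_k=\frac1{n\kappa}\sum_{i:k_i=k}\|R_k(G_i)\|^2 .$$
These have means $w_k$ and $w_kd_k$.

**1. Consistency.** Once the sample contains a disconnected graph, negative $u$ is worse than $u=0$. On $[0,\infty]$, the loss of each example is at most $N$. The empirical law converges in total variation, since the sample space is countable. So the empirical loss converges uniformly to $\mathcal L_w$. By (5), every empirical minimizer $\hat u$ tends to zero in probability.

**2. A typical sample.** Let $m=\lfloor\log_{1/p}n\rfloor$ and fix $\epsilon>0$. There are constants $L$ and $C$ such that, for large $n$, the following hold with probability at least $1-\epsilon$.

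- We have $\hat w_k\ge w_k/2$ for $K\le k\le m-L$. By Chebyshev's inequality, the failure probability is $O(\sum_{k\le m-L}1/(nw_k))=O(p^L)$.
- No depth exceeds $m+L$, and $\sum_k\hat w_ke_k^2\le C9^m/n$. This uses a union bound, then Markov's inequality with $9p>1$.
- We have $\sum_k\hat b_ke_k\le C$ and $\hat b_K\ge1/C$, by the law of large numbers.

**3. Lower bound on $\hat u$.** Stationarity gives $\hat b_Kq_K^2\le\hat u\sum_k\hat w_ke_k^2$. Hence $\hat u\ge c\,n\,9^{-m}$.

**4. Upper bound on $\hat u$.** As in (12), comparison with $u=0$ gives $\hat w_k(1-q_k)^2=O(\hat u)$ for every $k$. Let $j=\lfloor\log_3(1/\hat u)\rfloor$, which tends to infinity in probability.

If $j\le m-L$, the choice $k=j$ gives $p^j=O(3^{-j})$. This is impossible for large $j$, since $3p>1$. So $j>m-L$, and the choice $k=m-L$ gives $\hat u^29^m/n=O(\hat u)$.

Thus $\hat u\asymp n9^{-m}$, and $T_*=2m-\log_3n+O(1)$. ∎

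### C.5 Proof of Proposition 2 and Example 4

Write $X_k=h_k(v)-h_k(0)$ and $r_k=h_k(0)-y$, so that $r_k\to0$. The assumptions give $\|J_k\|=O(\mu^k)$.

Fix a small $\epsilon>0$, and let $j$ be the last index with $\mu^j\|v\|\le\epsilon$. Taylor's theorem and induction give, for $k\le j$,
$$\|X_k-J_kv\|\le C\sum_{t<k}\mu^{k-t}\left(\|X_t\|^2+\|v\|^2\right)=O(\mu^{2k}\|v\|^2).$$
Hence $\|X_k\|=O(\mu^k\|v\|)$ for $k\le j$. Moreover, $\|X_j\|$ stays bounded away from zero as $v\to0$.

**(a)** The term $k=j$ raises the loss by at least a constant times $p^j$. The earlier terms lower it by at most
$$O\Big(\|v\|\sum_{k<j}(p\mu)^k\|r_k\|\Big)=o(p^j),$$
because $p\mu>1$ and $r_k\to0$. The later terms lower it by at most $\sum_{k>j}w_k\|r_k\|^2=o(p^j)$. So $\mathcal L(v)>\mathcal L(0)$ for small $v\ne0$.

**(b)** Term $k$ changes by $O(w_k\mu^k\|v\|)$. For $k\le j$ this follows from the bound on $X_k$, and for $k>j$ it follows from the cap. These bounds are summable because $p\mu<1$. By dominated convergence, $\mathcal L$ is differentiable at zero with gradient $\sum_kw_kJ_k^\top r_k$.

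**Example 4.** On $\mathbf 1^\perp$, the block maps each eigenvalue $x$ to $(x+e^vx^3)/2$. Take as state the eigenvalues of all training graphs, weighting each graph by its probability in the norm.

At $v=0$, the Jacobian is diagonal with entries $(1+3x^2)/2\le2$. Since $\kappa>0$, some coordinate equals one, and its derivative in $v$ at depth $k$ is $(2^k-1)/2$. So the assumptions hold with $\mu=2$.

Coordinates that start at $0$ or $1$ have zero residual. Those that start in $(0,1)$ have a positive residual and a positive derivative, and one exists because $d_1>0$. The sum in (b) is therefore positive. ∎
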